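# A Sharp Bound on the Gain from ℓᵖ Geometry in Kernel Tests of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence test of Scetbon, Meunier and Romano takes the $\ell^p$ norm of a kernel witness function at $J$ locations. We bound the number of observations that the choice of $p$ can save. For $1\le p\le2$, a single reweighted $\ell^2$ statistic matches the $\ell^p$ test against all local alternatives, at the cost of a factor in sample size that is independent of $J$, the kernels and the distribution. As the level tends to zero, the worst-case factor converges to $(\mathbb E|g|^p)^{-2/p}$, where $g$ is standard normal. For $p=1$ this is $\pi/2$, and Gaussian kernels with Gaussian locations come arbitrarily close to it. We also find the exact constant for the normalized statistic, and show that the factor is unbounded for $p>2$.

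## 1 Introduction

We study tests of
$$H_0:\ X\perp Y\mid Z\qquad\text{vs.}\qquad H_1:\ X\not\perp Y\mid Z.$$
Most kernel tests of $H_0$ use a quadratic statistic (Zhang et al., 2011; Strobl et al., 2019; Bergen et al., 2026). Scetbon, Meunier and Romano (2022), henceforth SMR, evaluate a witness function at random locations, following Chwialkowski et al. (2015), and allow any $\ell^p$ norm of the resulting vector.

There are two views on whether this freedom matters. Scetbon and Varoquaux (2019) argue that $\ell^1$ improves on $\ell^2$, because analytic witness functions are dense. The simulations of SMR show little dependence on $p$. Neither work bounds the possible improvement. Comparing the two norms directly leaves room for a factor polynomial in $J$.

In this paper, we show that for $p\le2$ the improvement is at most a constant, once the $\ell^2$ test may reweight its locations. We identify the best constant at small levels, uniformly in $J$ and in the covariance of the statistic. We then construct an example that attains it in the limit. The main technical step is a lower bound on the quantiles of Gaussian $\ell^p$ norms, which we prove with a maximum principle on expanding spheres.

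### 1.1 Related Work

Pinelis (2010, 2014) compares $p$-norm tests with the $\chi^2$ test for a Gaussian vector with identity covariance. He identifies the extremal directions and computes efficiencies as the dimension grows at a fixed level. Kock and Preinerstorfer (2023) characterize the consistency sets of these tests under independent noise; see also Ingster and Suslina (2003). These are the closest statistical results, and they already show that $p>2$ can give an unbounded gain over $\chi^2$. Kernel features, however, are strongly correlated. Our bounds cover every covariance matrix and every joint growth of the dimension and the inverse level.

The constant $\pi/2$ is that of the little Grothendieck inequality. That inequality, and its extension to $p<2$, factor an operator from a Hilbert space into $\ell^p$ through a weighted $\ell^2$ space (Grothendieck, 1953; Maurey, 1974; Pisier, 2012). They yield our upper bound when the covariance is fixed before the level tends to zero. They do not give a uniform bound. In high dimension, the critical value exceeds the null mean by a vanishing fraction, so comparing norms up to a constant does not compare powers. Our example adapts Grothendieck's extremal configuration, which consists of uniformly distributed directions.

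We obtain the weights by an information projection (Csiszár, 1975), in the spirit of the convex-optimization tests of Juditsky and Nemirovski (2016). Our question is separate from the effect of regression errors, which He et al. (2025) study.

## 2 Background and Notations

Let $g\sim\mathcal N(0,1)$, and put
$$c_p:=\mathbb E|g|^p,\qquad \kappa_p:=c_p^{-2/p},\qquad h(s):=\mathbb E|g+s|^p.$$
Thus $\kappa_1=\pi/2$ and $\kappa_2=1$. We write $\alpha$ for the level, $\eta\in(\alpha,1)$ for the target power, and $L:=\log(1/\alpha)$.

**The statistic.** Let $\ddot X=(X,Z)$, and let $k_{\ddot{\mathcal X}}$ and $k_{\mathcal Y}$ be bounded kernels. For a null law $P$ and a location $t=(t^{(1)},t^{(2)})$, define
$$u_t:=\Big(k_{\ddot{\mathcal X}}(t^{(1)},\ddot X)-\mathbb E[k_{\ddot{\mathcal X}}(t^{(1)},\ddot X)\mid Z]\Big)\Big(k_{\mathcal Y}(t^{(2)},Y)-\mathbb E[k_{\mathcal Y}(t^{(2)},Y)\mid Z]\Big).$$
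We condition on $J$ locations drawn independently from a law $\Gamma$, and collect their features in $\mathbf u=(u_1,\dots,u_J)$. Let $\mathbf S_n$ be the sample mean of $\mathbf u$. We assume throughout that $\Sigma:=\mathbb E\,\mathbf u\mathbf u^T$ is positive definite. The oracle statistic of SMR is $\|\mathbf S_n\|_p^p$.

**Local alternatives.** Let $f$ be bounded, with $\mathbb E[f\mid X,Z]=\mathbb E[f\mid Y,Z]=0$. For large $n$, the law $dP_n=(1+f/\sqrt n)\,dP$ has the same $(X,Z)$ and $(Y,Z)$ marginals as $P$. Under $P_n$,
$$\sqrt n\,\mathbf S_n\to N+\Delta\ \text{ in law},\qquad N\sim\mathcal N(0,\Sigma),\qquad \Delta:=\mathbb E[\mathbf uf].$$
Every $\Delta\in\mathbb R^J$ occurs, by taking $f=\Delta^T\Sigma^{-1}\mathbf u$. Drawing $\rho n$ observations from $P_n$ replaces $\Delta$ by $\sqrt\rho\,\Delta$.

By contiguity, the same limit holds for any approximation of $\mathbf S_n$ whose error under $P$ is $o_P(n^{-1/2})$. SMR establish this property for their regression-based statistic in proving their Proposition 3.6. All our results concern this Gaussian limit.

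## 3 The gain of the ℓᵖ testing procedure

We first define the gain and bound it at every level. We then find the sharp constant at small levels, and finally treat the normalized statistic.

### 3.1 Comparison Criterion

For weights $w\in[0,\infty)^J\setminus\{0\}$, put
$$F(x):=\|x\|_p^p,\qquad Q_w(x):=\sum_jw_jx_j^2.$$
The statistic $Q_w$ uses the same kernels, locations and regressions as $F$. Let $q_\alpha$ and $q_{w,\alpha}$ be the upper $\alpha$-quantiles of $F(N)$ and $Q_w(N)$. The two powers are
$$\mathrm{Pow}_p(\Delta):=\mathbb P\big(F(N+\Delta)>q_\alpha\big),\qquad \mathrm{Pow}_w(\Delta):=\mathbb P\big(Q_w(N+\Delta)>q_{w,\alpha}\big).$$
We say that $w$ *matches the $\ell^p$ test at cost $\rho$* if
$$\mathrm{Pow}_p(\Delta)\ge\eta\ \Longrightarrow\ \mathrm{Pow}_w(\sqrt\rho\,\Delta)\ge\eta\qquad\text{for every }\Delta\in\mathbb R^J.$$
The *gain* $\mathcal G_p(\Sigma,\alpha,\eta)$ is the infimum of such costs over all $w$.

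### 3.2 A First Bound at Every Level

**Proposition 3.1.** *Let $1\le p\le2$ and $0<\alpha<\eta<1$. There is a constant $C(p,\alpha,\eta)$ such that, for every $J$ and $\Sigma$, the weights $w_j=\Sigma_{jj}^{p/2-1}$ match the $\ell^p$ test at cost $C(p,\alpha,\eta)$.*

The proof is in Appendix A.2. In particular, when the features have equal variances, the unweighted $\ell^2$ test matches $\ell^p$ at constant cost, whatever their correlations.

### 3.3 The Sharp Constant

To obtain the best constant, we let the weights depend on the level. Define
$$\Sigma^\star:=\arg\max\Big\{\sum_jS_{jj}^{p/2}\ :\ \mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\Sigma)\big)\le L\Big\},\qquad w_j^\star:=(\Sigma^\star_{jj})^{p/2-1}.\tag{1}$$
For $p\le2$, this is a convex program. Let
$$\Psi:=c_p\sum_j\big[(\Sigma_{jj}^\star)^{p/2}-\Sigma_{jj}^{p/2}\big]$$
be the increase in the mean of $F$ when $\Sigma$ is replaced by $\Sigma^\star$.

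**Proposition 3.2.** *Let $1\le p\le2$. As $\alpha\to0$, uniformly in $J$ and $\Sigma$,*
$$q_\alpha-\mathbb EF(N)\ge(1-o(1))\,\Psi.$$

A change of measure to $\mathcal N(0,\Sigma^\star)$ is not enough to prove this. If a few directions use most of the entropy budget, neither $F$ nor the log-likelihood ratio concentrates. In Appendix A.3, we replace those directions by one deterministic shift, which has asymptotically the same entropy cost and increases the mean at least as much.

We can now state our main result.

**Theorem 3.3.** *Let $1\le p\le2$ and $\eta\in(0,1)$. As $\alpha\to0$, the weights $w^\star$ match the $\ell^p$ test at cost $\kappa_p+o(1)$, uniformly in $J$ and $\Sigma$. This constant is optimal:*
$$\lim_{\alpha\to0}\ \sup_{J,\Sigma}\ \mathcal G_p(\Sigma,\alpha,\eta)=\kappa_p.$$

The upper bound is proved in Appendix A.4. The lower bound follows from Proposition 4.1.

**The matching test at level $\alpha$.** Estimate $\Sigma$ consistently, solve (1), and reject when $nQ_{w^\star}(\mathbf S_n)>q_{w^\star,\alpha}$. The weights and the critical value are continuous in $\Sigma$, so estimating $\Sigma$ does not change the limiting power.

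### 3.4 The Normalized Statistic

The final test of SMR whitens $\mathbf S_n$, which corresponds to $\Sigma=\mathrm{Id}_J$. The weights above are then equal, so the competitor is their own test with $p=2$. Let $\rho_p(J,\alpha,\eta)$ be the least cost at which equal weights match $\ell^p$ in this case.

Let $I_p(y):=\sup_\lambda\{\lambda y-\log\mathbb Ee^{\lambda|g|^p}\}$. For $b>0$, define $b^*>0$ by
$$b^*-\log(1+b^*)=2I_p\big(h(\sqrt b)\big).$$

**Proposition 3.4.** *For $1\le p<2$ and $\eta\in(0,1)$,*
$$\lim_{\alpha\to0}\ \sup_J\ \rho_p(J,\alpha,\eta)=\sup_{b>0}\frac{b^*}b.$$

The proof is in Appendix A.5.

**Remark 3.5.** For $p=1$, a numerical evaluation gives a supremum of about $1.12$, near $b=7$. After normalization, the largest gain of $\ell^1$ at small levels is therefore about 12%. It occurs when $J$ is proportional to $\log(1/\alpha)$.

## 4 Examples

We now show that Theorem 3.3 is sharp for the kernels and locations used by SMR, and that it does not extend to $p>2$.

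**Model.** Let $X_1,\dots,X_d,Y$ be uniform signs and let $\zeta,Z$ be standard normal, all independent. Put
$$X=(\zeta/d,X_1,\dots,X_d).$$
Use Gaussian kernels, with $k_{\ddot{\mathcal X}}=k_{\mathcal X}k_{\mathcal Z}$. The bandwidth for $X$ is $\sqrt{2d}$, which is asymptotically the median heuristic. The other two bandwidths are arbitrary fixed numbers. As in SMR, $\Gamma$ is the Gaussian law with the mean and covariance of the data.

The functions $k_{\mathcal Z}(t_z,\cdot)$ at distinct locations are linearly independent, so $\Sigma$ is almost surely positive definite. We consider the directions
$$f=(\cos\zeta-e^{-1/2})\,Y\,f_1(Z),\tag{2}$$
under which $Y$ depends on the magnitude of a low-variance coordinate of $X$.

**Proposition 4.1.** *Let $1\le p\le2$, $\eta\in(0,1)$ and $\varepsilon>0$, and take $J=d^5$. There is a bounded $f_1$, chosen before the locations, for which the following holds with $\Gamma$-probability tending to one as $d\to\infty$. For every sufficiently small $\alpha$, there is a multiple of (2) against which the $\ell^p$ test has power at least $\eta$, while every weighted $\ell^2$ test needs at least $\kappa_p-\varepsilon$ times as many observations to reach that power.*

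Here the weights may even depend on the alternative. The witness function of (2) is nearly constant in the $X$-location, as in the dense case that Scetbon and Varoquaux describe.

**Proposition 4.2.** *Let $p>2$, and fix $d$ and $0<\alpha<\eta<1$. There is $c>0$ such that, almost surely, $\mathcal G_p(\Sigma,\alpha,\eta)\ge cJ^{1-2/p}$ for all large $J$.*

Both propositions are proved in Appendix B.

**Conclusion.** The gain from $\ell^p$ geometry over reweighted $\ell^2$ statistics is bounded independently of $J$ exactly when $p\le2$. At small levels, its largest value is $\kappa_p$. Two questions remain open. The constant in Proposition 3.1 is not sharp, and we do not know whether $\kappa_p$ already suffices at $\alpha=0.05$. Moreover, our upper bounds remain valid if the competitor may use any quadratic form, but the best constant for that larger class may be smaller.

# Supplementary Material

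## A Proofs

Throughout this appendix, $1\le p\le2$. Constants $c,C>0$ and $o(1)$ terms never depend on $J$, $\Sigma$ or $\Delta$. They are also independent of $\alpha$ in the case of constants, except in Appendix A.2.

Write $N=\Phi G$, where $\Phi=\Sigma^{1/2}$ and $G$ has the standard Gaussian law $\gamma$ on $\mathbb R^J$. Let $\phi_j$ be the rows of $\Phi$, and put $\sigma_j=|\phi_j|$. Define
$$A:=\sum_j\sigma_j^{p-2}\phi_j\phi_j^T,\qquad V:=\|A\|_F,$$
$$m(\Delta):=\mathbb EF(N+\Delta)-\mathbb EF(N)=\sum_j\sigma_j^p\big(h(\Delta_j/\sigma_j)-c_p\big).$$
Statements about $F$ also apply to $Q_w$, by taking $p=2$ and rescaling the coordinates with positive weight. In that case, $A$ becomes $W:=\sum_jw_j\phi_j\phi_j^T$ and $m(\Delta)$ becomes $Q_w(\Delta)$.

### A.1 On the Mean and Variance of the Statistic

**Lemma A.1.** *For $s\ge0$:*

1. *$sh''(s)\le h'(s)$, so $b\mapsto h(\sqrt b)$ is concave.*
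2. *$h(s)\le c_p(1+\kappa_ps^2)^{p/2}$.*
3. *$h(s)-c_p\asymp\min(s^2,s^p)$, and $\operatorname{Var}(|g+s|^p-|g|^p)\le C(h(s)-c_p)$.*

*Proof.* The function $h''$ is the Gaussian density convolved with $p(p-1)|x|^{p-2}$, or with $2\delta_0$ if $p=1$. It is therefore positive, even and nonincreasing on $[0,\infty)$. Since $h'(0)=0$, part 1 follows.

The heat equation for $\mathbb E|\sigma g+s|^p=\sigma^ph(s/\sigma)$ gives $ph-sh'=h''$. Differentiating,
$$(p-1)h'-sh''=h'''\le0.$$
Thus $s^{1-p}h'(s)$ is nondecreasing, and $h$ is a convex function of $|s|^p$. Since $\mathbb E|\sqrt{\kappa_p}\,sg|^p=s^p$, Jensen's inequality gives
$$h(s)\le\mathbb Eh(\sqrt{\kappa_p}\,sg)=c_p(1+\kappa_ps^2)^{p/2}.$$

The first claim of part 3 follows from $h''>0$ and $h(s)\sim s^p$ at infinity. The variance is at most $Cs^2$ for $s\le1$, by the mean value theorem. For $s\ge1$, it is at most $Cs^{2p-2}\le Cs^p$, by the Gaussian Poincaré inequality. ∎

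**Lemma A.2.** *We have*
$$\operatorname{Var}F(N)\le CV^2,\qquad \operatorname{Var}\big(F(N+\Delta)-F(N)\big)\le CVm(\Delta).$$
*Hence $\operatorname{Var}F(N+\Delta)\le CV(V+m(\Delta))$.*

*Proof.* Let $R$ be the correlation matrix of $N$, and let $D=\operatorname{diag}(\sigma_j^p)$. Then
$$V^2=\sum_{i,j}\sigma_i^p\sigma_j^pR_{ij}^2=\|D^{1/2}RD^{1/2}\|_F^2.$$
If the functions $f_j$ have orthonormal Hermite coefficients $a_{kj}$, then
$$\operatorname{Var}\sum_jf_j(N_j/\sigma_j)=\sum_{k\ge1}a_k^TR^{\circ k}a_k,$$
where $R^{\circ k}$ is the entrywise power. For $f_j(x)=\sigma_j^p|x|^p$, only even $k$ occur. The first bound then follows from $R_{ij}^k\le R_{ij}^2$.

Next, $R\preceq VD^{-1}$. Taking the Schur product with the correlation matrix $R^{\circ(k-1)}$ gives $R^{\circ k}\preceq VD^{-1}$. The variance above is thus at most $V\sum_j\sigma_j^{-p}\operatorname{Var}f_j(g)$. Apply this to $f_j(x)=\sigma_j^p(|x+\Delta_j/\sigma_j|^p-|x|^p)$ and use Lemma A.1(3). ∎

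### A.2 Proof of Proposition 3.1

We use two classical results. If $K$ is symmetric and convex and $K'$ is a symmetric slab, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ (Khatri, 1967; Šidák, 1967). Marginals of log-concave functions are log-concave (Prékopa, 1973).

**Lemma A.3.** *There are $c,C>0$, depending only on $p,\alpha,\eta$, such that*
$$m(\Delta)\ge CV\ \Longrightarrow\ \mathrm{Pow}_p(\Delta)\ge\eta\ \Longrightarrow\ m(\Delta)\ge cV.$$

*Proof.* The first implication follows from Lemma A.2 and Chebyshev's inequality. For the second, put
$$\alpha'=(\alpha+\eta)/2,\qquad \delta=1-\alpha',\qquad t=q_{\alpha'},\qquad K=\{x:F(\Phi x)\le t\}.$$
We first show that $q_\alpha-t\ge cV$.

Let $\xi\sim\mathcal N(0,B)$ be independent of $G$, with $B=\delta A/V$. The relative entropy of $G+\xi$ with respect to $G$ is at most $\|B\|_F^2/4=\delta^2/4$. Since $\gamma(K)=\delta$, Pinsker's inequality gives $\mathbb P(G+\xi\in K)\ge\delta/2$.

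The vectors $G+\xi$ and $G-\xi$ have cross-covariance $\mathrm{Id}-B\succeq0$. They can therefore be realized as conditionally i.i.d. given a common Gaussian component. By Jensen's inequality, the symmetric convex set $K_\xi=\{x:x+\xi\in K,\ x-\xi\in K\}$ satisfies
$$\mathbb E\,\gamma(K_\xi)\ge\delta^2/4.$$

For $x\in K_\xi$,
$$t-F(\Phi x)\ge\sum_j\Big[\tfrac12|\langle\phi_j,x+\xi\rangle|^p+\tfrac12|\langle\phi_j,x-\xi\rangle|^p-|\langle\phi_j,x\rangle|^p\Big].$$
As a function of $s=\langle\phi_j,x\rangle$, each summand is a symmetric triangular function convolved with the second derivative of $|s|^p$. It is thus nonnegative, even and nonincreasing in $|s|$. Applying the Khatri–Šidák inequality to its level sets gives
$$\mathbb E(t-F(N))_+\ge\mathbb E\big[\gamma(K_\xi)\,m(\Phi\xi)\big].$$

The variable $\langle\phi_j,\xi\rangle/\sigma_j$ is centered Gaussian, with variance $v_j\le1$. Its absolute value is below $\delta^2\sqrt{v_j}/8$ with probability at most $\delta^2/8$. Lemma A.1(3) therefore gives
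$$\mathbb E(t-F(N))_+\ge c\delta^6\sum_j\sigma_j^pv_j=c\delta^6\operatorname{tr}(AB)=c\delta^7V.$$

Since $F$ is convex, the distribution function $H$ of $F(N)$ is log-concave. Hence $H(s)\le e^{-\lambda(t-s)}$ for $s\le t$, where
$$\lambda=\frac1{q_\alpha-t}\log\frac{1-\alpha}{1-\alpha'}.$$
Integrating gives $\mathbb E(t-F(N))_+\le1/\lambda$, and so $q_\alpha-t\ge cV$.

If $\mathrm{Pow}_p(\Delta)\ge\eta$, then $F(N+\Delta)-F(N)>cV$ with probability at least $\eta-\alpha'$. Lemma A.2 gives $m(\Delta)^2+CVm(\Delta)\ge cV^2$, which proves the claim. ∎

Now take $w_j=\sigma_j^{p-2}$. Then $W=A$, and Lemma A.1(3) gives $m(\Delta)\le CQ_w(\Delta)$. By Lemma A.3, $\mathrm{Pow}_p(\Delta)\ge\eta$ implies $Q_w(\Delta)\ge c\|W\|_F$. The first implication of the same lemma, applied to $Q_w$, gives $\mathrm{Pow}_w(\sqrt\rho\,\Delta)\ge\eta$ for a constant $\rho$. ∎

### A.3 Proof of Proposition 3.2

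The next lemma replaces a Gaussian vector by a deterministic vector with the same mean squared length.

**Lemma A.4.** *Let $f(\theta)=\sum_js_j^p\,h(\langle\phi_j,\theta\rangle/s_j)$, where all $s_j>0$, and let $\xi\sim\mathcal N(0,B)$. There is $\theta$ in the range of $B$ such that*
$$|\theta|^2=\operatorname{tr}B\qquad\text{and}\qquad f(\theta)\ge\mathbb Ef(\xi).$$

*Proof.* Convolution with a centered Gaussian law preserves the form of $f$, since it only increases the $s_j$. By Lemma A.1(1), every function of this form satisfies $\partial_r^2f\le r^{-1}\partial_rf$ along rays from the origin.

*An isotropic step.* Let $E$ be a subspace of dimension $k$, and let $G_E$ be standard Gaussian on $E$. We claim that, for $\theta_0\in E$ and $t>0$,
$$\mathbb Ef(\theta_0+\sqrt t\,G_E)\le\max\big\{f(\theta):\theta\in E,\ |\theta|^2=|\theta_0|^2+kt\big\}.\tag{3}$$
For $s\in[0,t]$ and $\omega$ in the unit sphere $\mathbb S$ of $E$, put
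$$v(\theta,s)=\mathbb Ef(\theta+\sqrt{t-s}\,G_E),\qquad r(s)=\sqrt{|\theta_0|^2+ks},\qquad U(\omega,s)=v(r(s)\omega,s).$$
Let $\mathcal L$ be the Laplacian on $\mathbb S$, with $\mathcal L=0$ if $k=1$. For $s>0$, the backward heat equation in polar coordinates gives
$$\partial_sU=\frac k{2r}\partial_rv-\frac12\Big(\partial_r^2v+\frac{k-1}r\partial_rv+\frac{\mathcal LU}{r^2}\Big)\ge-\frac{\mathcal LU}{2r^2}.$$

Fix $\epsilon>0$ and $s_0\in(0,t)$, and maximize $U+\epsilon s$ on $\mathbb S\times[s_0,t]$. At a maximizer, $\mathcal LU\le0$, so $\partial_s(U+\epsilon s)\ge\epsilon$. The maximizer must therefore have $s=t$. Letting $\epsilon$ and $s_0$ tend to zero proves (3).

*Iteration.* Let $\beta_1\ge\dots\ge\beta_l>0$ be the positive eigenvalues of $B$, and put $\beta_{l+1}=0$. Let $E_k$ be the span of the first $k$ eigenvectors. In law,
$$\xi=\sum_{k\le l}\xi_k,\qquad \xi_k=\sqrt{\beta_k-\beta_{k+1}}\,G_{E_k},$$
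with independent summands. Put $f_k(\theta)=\mathbb Ef(\theta+\sum_{i>k}\xi_i)$ and start from $\theta_0=0$. Since $E_{k-1}\subset E_k$, inequality (3) successively yields $\theta_k\in E_k$ with
$$f_k(\theta_k)\ge f_{k-1}(\theta_{k-1}),\qquad |\theta_k|^2=|\theta_{k-1}|^2+k(\beta_k-\beta_{k+1}).$$
The vector $\theta_l$ has the required properties. ∎

**The optimizer.** In (1), write $S=\Phi(\mathrm{Id}+B)\Phi^T$ and $b_j=\phi_j^TB\phi_j$. The program then maximizes the concave function
$$\psi(b):=c_p\sum_j\big[(\sigma_j^2+b_j)^{p/2}-\sigma_j^p\big]$$
subject to
$$\mathcal K(B):=\tfrac12\big[\operatorname{tr}B-\log\det(\mathrm{Id}+B)\big]\le L.$$
The feasible set is compact and does not depend on $\Sigma$. The objective increases with $B$, so every maximizer has $\mathcal K(B)=L$. Since $\mathcal K$ is strictly convex, the maximizer is unique, and hence continuous in $\Sigma$.

From now on, $B$ denotes this maximizer and $w=w^\star$, so $\Psi=\psi(b)$. The gradient $\nabla\psi(b)$ is a positive multiple of $w$. The Lagrange condition is
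$$\mathrm{Id}-(\mathrm{Id}+B)^{-1}=\lambda W\qquad\text{for some }\lambda>0.\tag{4}$$
In particular, $B\succ0$.

**The size of $\Psi$.** Let $L\ge1$. The matrix $\sqrt L\,A/V$ is feasible, since its entropy is at most $L/4$. The numbers $v_j=\phi_j^TA\phi_j/(V\sigma_j^2)$ lie in $[0,1]$ and satisfy $\sum_j\sigma_j^pv_j=V$. By concavity,
$$\Psi\ge c_p\sum_j\sigma_j^pv_j\big[(1+\sqrt L)^{p/2}-1\big]\ge cL^{1/4}V.\tag{5}$$

**The change of measure.** Fix $\epsilon\in(0,1)$ and put $M=L^{1/8}$. Split $(1-\epsilon)B=B_1+B_2$ spectrally, where $B_1$ carries the eigenvalues above $M$. By convexity,
$$\mathcal K(B_1)+\mathcal K(B_2)\le(1-\epsilon)L.$$
Apply Lemma A.4 to $B_1$, with $s_j^2=\phi_j^T(\mathrm{Id}+B_2)\phi_j$. We obtain $\theta$ in the range of $B_1$, with $|\theta|^2=\operatorname{tr}B_1$, such that the law $\mathbb Q=\mathcal N(\theta,\mathrm{Id}+B_2)$ satisfies
$$\mu:=\mathbb E_{\mathbb Q}F(\Phi x)-\mathbb EF(N)\ge\psi((1-\epsilon)b)\ge(1-\epsilon)\Psi.$$

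Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\gamma)$ has mean
$$\tfrac12\operatorname{tr}B_1+\mathcal K(B_2)\le\frac{(1-\epsilon)L}{1-\log(1+M)/M}.$$
Since $B_2\theta=0$, its variance is $\operatorname{tr}B_1+\frac12\|B_2\|_F^2$. This is $O(ML)$, because $\beta-\log(1+\beta)\ge\beta^2/(2+2\beta)$. The log-likelihood ratio thus exceeds $L-1$ with $\mathbb Q$-probability $o(1)$. For small $\alpha$, it follows that
$$\mathbb Q\big(F(\Phi x)>q_\alpha\big)\le e^{L-1}\alpha+o(1)\le\tfrac12.\tag{6}$$

It remains to show that $F$ concentrates under $\mathbb Q$. For the covariance $\Phi(\mathrm{Id}+B_2)\Phi^T$, the analogue of $V$ is
$$V'=\Big\|(\mathrm{Id}+B_2)^{1/2}\Big(\sum_js_j^{p-2}\phi_j\phi_j^T\Big)(\mathrm{Id}+B_2)^{1/2}\Big\|_F.$$
Since $s_j\ge\sigma_j$ and $p\le2$, we have $V'\le(1+M)V$. By (5), $V'=o(\mu)$. The increase in the mean due to the shift $\theta$ is at most $\mu$, so Lemma A.2 gives
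$$\operatorname{Var}_{\mathbb Q}F(\Phi x)\le CV'(V'+\mu)=o(\mu^2).$$
Together with (6), this yields $q_\alpha-\mathbb EF(N)\ge(1-o(1))\mu$. Since $\epsilon$ was arbitrary, the proposition follows. ∎

### A.4 Proof of the Upper Bound in Theorem 3.3

Put $\tau=\sum_jw_jb_j=\operatorname{tr}(WB)$.

**Alternatives detected by $\ell^p$.** Suppose $\mathrm{Pow}_p(\Delta)\ge\eta$. Lemma A.2 and Chebyshev's inequality give
$$q_\alpha-\mathbb EF(N)\le m(\Delta)+C\sqrt{V(V+m(\Delta))/\eta}.$$
By Proposition 3.2 and (5), $m(\Delta)\ge(1-o(1))\Psi$. The function $m$ is convex and vanishes at zero. Hence $m(s\Delta)\ge\Psi$ for some $s=1+o(1)$ that does not depend on $\Delta$. Lemma A.1(2) now gives
$$\psi\big((\kappa_ps^2\Delta_j^2)_j\big)\ge m(s\Delta)\ge\psi(b).$$
Since $\psi$ is concave and $\nabla\psi(b)$ is a positive multiple of $w$,
$$\kappa_ps^2\,Q_w(\Delta)\ge\tau.\tag{7}$$

**The critical value of $Q_w$.** By (4), the log-likelihood ratio of $\mathcal N(0,\mathrm{Id}+B)$ with respect to $\gamma$ is $\frac\lambda2Q_w(\Phi x)$ plus a constant. Under $\mathcal N(0,\mathrm{Id}+B)$, its mean is $L$, and the mean of $Q_w(\Phi x)$ is $\mathbb EQ_w(N)+\tau$. The event $\{Q_w(\Phi x)\ge\mathbb EQ_w(N)+\tau\}$ is therefore the event that the likelihood ratio is at least $e^L$. By Markov's inequality,
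$$q_{w,\alpha}\le\mathbb EQ_w(N)+\tau.\tag{8}$$

**The fluctuations of $Q_w$.** Let $\beta_i$ be the eigenvalues of $B$. By (4),
$$\lambda\tau=\sum_i\frac{\beta_i^2}{1+\beta_i}\ge2\mathcal K(B)=2L,\qquad \lambda^2\|W\|_F^2=\sum_i\frac{\beta_i^2}{(1+\beta_i)^2}\le\lambda\tau.$$
Thus $\|W\|_F\le\tau/\sqrt{2L}$.

Fix $\epsilon>0$ and put $\Delta'=s\sqrt{(1+\epsilon)\kappa_p}\,\Delta$. By (7) and (8), the mean of $Q_w(N+\Delta')$ exceeds $q_{w,\alpha}$ by at least $\frac\epsilon{1+\epsilon}Q_w(\Delta')$. By Lemma A.2, its variance is $o(Q_w(\Delta')^2)$. Hence $\mathrm{Pow}_w(\Delta')\to1$ uniformly, which proves the upper bound. ∎

### A.5 Proof of Proposition 3.4

Let $\Sigma=\mathrm{Id}_J$. By Lemma A.1(1),
$$m(\Delta)\le J\big(h(|\Delta|/\sqrt J)-c_p\big),$$
with equality when the coordinates of $\Delta$ are equal. Proposition 3.2 and (5) give $V=o(q_\alpha-Jc_p)$.

Define $b_p>0$ by $Jh(\sqrt{b_p})=q_\alpha$. By Lemma A.2 and the convexity of $h$, the smallest $|\Delta|^2$ at which power $\eta$ can be reached is $(1+o(1))Jb_p$. The same holds for $p=2$, where the power depends only on $|\Delta|$. Therefore $\rho_p=(1+o(1))\,b_2/b_p$, uniformly in $J$.

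It suffices to consider sequences along which $\alpha\to0$ and $L/J\to x\in[0,\infty]$.

- Suppose $0<x<\infty$. Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives $I_p(h(\sqrt{b_p}))\to x$ and $b_2-\log(1+b_2)\to2x$. Thus $b_2/b_p\to b^*/b$, where $I_p(h(\sqrt b))=x$. Every $b>0$ arises in this way.
- Suppose $x=0$. The moderate deviation principle (ibid., Theorem 3.7.1) gives $q_\alpha-Jc_p\sim\sqrt{2JL\operatorname{Var}|g|^p}$. Since $h''(0)=pc_p=\operatorname{Cov}(|g|^p,g^2)$, the ratio tends to $\operatorname{Corr}(|g|^p,g^2)\le1$.
- Suppose $x=\infty$. Then $Jb_2\sim2L$. By the Neyman–Pearson lemma, every test needs $|\Delta|^2\ge(2-o(1))L$. The ratio is thus at most $1+o(1)$.

Finally, $I_p(y)\sim y^{2/p}/2$ as $y\to\infty$, so $b^*/b\to1$ as $b\to\infty$. The last two cases therefore do not exceed $\sup_bb^*/b$. ∎

## B On the examples of Section 4

The vectors $\phi_j$ and the features $u_j\in L^2(P)$ have the same Gram matrix. Hence
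$$\Lambda:=\sup_{|x|\le1}\|\Phi x\|_p=\sup_{\|\theta\|\le1}\big\|(\langle u_j,\theta\rangle)_j\big\|_p,\qquad \|W\|_{\rm op}=\sup_{\|\theta\|\le1}\sum_jw_j\langle u_j,\theta\rangle^2,$$
where $\theta$ ranges over $L^2(P)$.

### B.1 Proof of Proposition 4.1

**Reduction to a norm comparison.** Fix $\Sigma$, and suppose that $\Delta^0\neq0$ satisfies
$$Q_w(\Delta^0)\le\omega^2\|W\|_{\rm op}\qquad\text{for every }w.\tag{9}$$
Let $z_\alpha$ and $\chi_\alpha$ be the upper $\alpha$-quantiles of $|g|$ and $|G|$. Both are asymptotic to $\sqrt{2L}$.

Since $\|N\|_p\le\Lambda|G|$, the $\ell^p$ test has power at least $\eta$ at $s\Delta^0$, where
$$s=\Lambda(\chi_\alpha+\chi_{1-\eta})/\|\Delta^0\|_p.$$
On the other hand,
$$q_{w,\alpha}\ge\|W\|_{\rm op}z_\alpha^2,\qquad Q_w(N+s'\Delta^0)\le\|W\|_{\rm op}(|G|+\omega s')^2.$$
Power $\eta$ therefore requires $\omega s'\ge z_\alpha-\chi_\eta$, whatever the weights. As $\alpha\to0$, the ratio of sample sizes satisfies
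$$(s'/s)^2\ge(1-o(1))\,\frac{\|\Delta^0\|_p^2}{\omega^2\Lambda^2}.\tag{10}$$
In the rest of the proof, limits are taken as $d\to\infty$.

**Expansion of the features.** Write the $X$-location as $(t_0/d,t_1,\dots,t_d)$. Under $\Gamma$, the variables $t_0,\dots,t_d,t_y,t_z$ are independent and standard normal. We have
$$k_{\mathcal X}(t_x,X)=k_0\,\bar k\prod_{i=1}^d\Big(1+X_i\tanh\frac{t_i}{2d}\Big),$$
where
$$k_0=e^{-(t_0-\zeta)^2/(4d^3)},\qquad \bar k=e^{-(d+\sum_{i\ge1}t_i^2)/(4d)}\prod_{i=1}^d\cosh\frac{t_i}{2d}.$$
Here $\bar k\le1$, and $\bar k\to e^{-1/2}$ in probability. Put
$$a=\tfrac12\big(k_{\mathcal Y}(t_y,1)-k_{\mathcal Y}(t_y,-1)\big)\,k_{\mathcal Z}(t_z,Z),\qquad \varphi_T=2d\sqrt e\;\bar k\prod_{i\in T}\tanh\frac{t_i}{2d},$$
for nonempty $T\subset\{1,\dots,d\}$. Multiply all features by $2d\sqrt e$, which changes neither test. With $X_T=\prod_{i\in T}X_i$,
$$u_t=\sum_{T\ne\emptyset}\varphi_TX_TYa+r_t,\qquad \|r_t\|\le C(1+t_0^2)/d^2.$$

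The functions $\varphi_{\{i\}}-t_i$, together with the $\varphi_T$ for $|T|\ge2$, have distinct parities. They are thus orthogonal in $L^2(\Gamma)$. Their norms tend to zero uniformly. For singletons this follows by dominated convergence, and otherwise from $\|\varphi_T\|\le\sqrt e\,(2d)^{1-|T|}$.

**The null fluctuations.** Let $\mu>0$ be the supremum of $\|\langle a,v\rangle\|_{L^p(\Gamma)}$ over the unit ball of $L^2(P_Z)$. It does not depend on $d$.

For $\|\theta\|\le1$, put $\theta_T=\mathbb E[\theta X_TY\mid Z]$, so that $\sum_T\|\theta_T\|^2\le1$. By the orthogonality above,
$$\langle u_t,\theta\rangle=\sum_{i=1}^dt_i\langle a,\theta_{\{i\}}\rangle+o(1)\quad\text{in }L^2(\Gamma),$$
uniformly in $\theta$. Given $(t_y,t_z)$, the sum is centered Gaussian. Since $a$ has constant sign in $Z$, Minkowski's inequality bounds its standard deviation by $|\langle a,\bar\theta\rangle|$. Here $\bar\theta=(\sum_i\theta_{\{i\}}^2)^{1/2}$ has norm at most one. Hence
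$$\sup_{\|\theta\|\le1}\mathbb E_\Gamma|\langle u_t,\theta\rangle|^p\le c_p\mu^p+o(1).$$

We also have $\|u_t\|\le4d$. By symmetrization and contraction, replacing $\Gamma$ by the empirical law of the locations changes this supremum by $O_P(d^p/\sqrt J)=o_P(1)$. Thus
$$\Lambda^p/J\le c_p\mu^p+o_P(1).\tag{11}$$

**The alternative.** Choose a bounded unit vector $f_1\in L^2(P_Z)$ for which $\mu_1:=\|\langle a,f_1\rangle\|_{L^p(\Gamma)}$ is positive and $\kappa_p\mu_1^2/\mu^2>\kappa_p-\varepsilon$. For the direction (2),
$$\langle u_t,f\rangle=2d\sqrt e\;\bar k\;\mathbb E\big[k_0(\cos\zeta-e^{-1/2})\big]\,\langle a,f_1\rangle.$$
Expanding $k_0$ shows that the expectation equals $e^{-1/2}/(4d^3)+O((1+t_0^4)/d^6)$.

With probability tending to one, all $J$ locations satisfy $\max_i|t_i|\le\log d$ and $|d^{-1}\sum_{i\ge1}t_i^2-1|\le d^{-1/4}$. On this event, a deterministic multiple $\Delta^0$ of the shift satisfies
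$$\Delta_j^0=(1+o(1))\langle a_j,f_1\rangle\qquad\text{uniformly in }j.$$
The law of large numbers gives $\|\Delta^0\|_p^p/J\to\mu_1^p$ in probability.

The functions $e_i=X_iYf_1(Z)$ are orthonormal, and $\langle u_t,e_i\rangle=(\mathbb Ek_0)\,\varphi_{\{i\}}\langle a,f_1\rangle$. On the same event,
$$\frac1d\sum_{i=1}^d\langle u_j,e_i\rangle^2=(1+o(1))(\Delta_j^0)^2\qquad\text{uniformly in }j.$$
Multiplying by $w_j$ and summing over $j$ proves (9) with $\omega=1+o(1)$. By (11), the fraction in (10) is at least $\kappa_p\mu_1^2/\mu^2-o_P(1)$. It therefore exceeds $\kappa_p-\varepsilon$ with probability tending to one. ∎

### B.2 Proof of Proposition 4.2

We use the unscaled features, which are bounded by one. Then $\mathbb EF(N)\le c_pJ$. By Markov's inequality and the triangle inequality, the $\ell^p$ test has power at least $\eta$ against a shift of size $CJ^{1/p}$ in any single coordinate.

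Choose a unit vector $\theta\in L^2(P)$ and $c_0>0$ such that $\Gamma(|\langle u_t,\theta\rangle|\ge c_0)\ge2c_0$. Almost surely, for large $J$, at least $c_0J$ locations satisfy this inequality. For every $w$, it follows that
$$\|W\|_F\ge\|W\|_{\rm op}\ge c_0^3J\min_jw_j.$$

Place the shift in a coordinate of smallest weight. If $w$ matches the $\ell^p$ test at cost $\rho$, Lemma A.3 applied to $Q_w$ gives
$$\rho\,C^2J^{2/p}\min_jw_j\ge c\,\|W\|_F>0.$$
Hence $\rho\ge cJ^{1-2/p}$. ∎
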